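# Buy-at-Bulk Network Design with Shared Protection against Multiple Edge Failures

Claude

*Autonomous unpublished manuscript*

We study shared path protection in undirected networks where up to $k$ edges may fail at once. Each demand receives a few paths in advance, and moves to an intact one when its working path is cut. Any such scheme needs at least $k+1$ paths per demand. We prove that, for every fixed $k$, $k+2$ paths suffice to come within a polylogarithmic factor of unrestricted rerouting, which may recompute all routes after a failure. More precisely, consider a network with integer capacities of total $Y$. Without knowing the traffic, one can randomly choose a working path and $k+1$ edge-disjoint backup paths for each $(k+1)$-edge-connected pair. These paths protect every traffic matrix that unrestricted rerouting protects, and the expected capacity of each edge grows by a factor of only $(\log Y)^{O(k)}$. For fixed $k$ we also obtain an approximation algorithm for uniform buy-at-bulk network design with shared protection, with ratio polylogarithmic in the network size and the total demand.

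*Key words:* buy-at-bulk; network design; shared protection; oblivious routing; approximation algorithms

## 1. Introduction.

A backbone network must keep its traffic flowing when fibers are cut. The method that needs the least capacity is *unrestricted rerouting*, in which all routes are recomputed after a failure. The method that is easiest to operate is *dedicated protection*, in which every demand owns capacity on several disjoint paths. Antonakopoulos, Chekuri, Shepherd and Zhang [4] began the study of approximation algorithms for dedicated protection under economies of scale, and closed their paper by asking about protection against more than one failure.

Even an optimal dedicated design can be very wasteful. Take a ring of $n$ nodes in which neighbors are joined by $\lceil (k+1)/2\rceil$ parallel edges and exchange one unit of traffic. Any $k$ edge failures destroy at most one bundle, so capacity 2 per edge is enough for rerouting. However, among any $k+1$ edge-disjoint paths between neighbors, one goes around the ring. Dedicated protection therefore needs total capacity $\Omega(n^2)$ rather than $O(kn)$.

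*Shared protection* is the usual compromise. Paths are still fixed in advance, but a backup path carries traffic only when the working path is cut, so different demands can count on the same spare capacity. We ask whether a few fixed paths per demand can achieve nearly all the savings of unrestricted rerouting.

We now define the problem. The input is a connected undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges, possibly parallel, and an integer $k\ge1$. A *failure set* is a set of at most $k$ edges. A pair $p$ of distinct nodes is *protectable* if it is joined by $k+1$ edge-disjoint paths. Each protectable pair has a demand $\mathsf{dem}(p)\ge 0$, and $\mathsf{dem}$ extends to sets of pairs by summation. A capacity vector $y$ is *$k$-resilient* for $\mathsf{dem}$ if, for every failure set $F$, the demands have a fractional multi-commodity routing in $G-F$ within capacities $y$.

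A *plan* gives each pair $p$ a working path $Q_p$ and $k+1$ pairwise edge-disjoint backup paths, whose union we denote by $B_p$. The working path may overlap the backups. The pairs that may need edge $e$ when $F$ fails are
$$\mathsf{use}(e,F)=\{p: e\in Q_p\}\cup\{p: Q_p\cap F\neq\varnothing,\ e\in B_p\},$$
and the plan *needs* capacity $b_e=\max_F \mathsf{dem}(\mathsf{use}(e,F))$ on $e$. With these capacities, undisrupted demands never move. A disrupted demand may take any intact backup, without learning which edges failed and without consulting other demands.

In the *uniform* buy-at-bulk model, capacity $b_e$ costs $c_ef(b_e)$. Here $c_e\geq 0$, and $f$ is monotone and sub-additive with $f(0)=0$. This includes linear, single-cable and multi-cable costs. In the *non-uniform* model each edge has its own such function $f_e$.

### 1.1 Results.

For positive integer capacities $y$, let $J=\lceil\log_2 y(E)\rceil$ and $L=J+2$. Thus $L=O(\log n)$ when the total capacity is polynomially bounded. Our main result is the following.

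**Theorem 1.1** *Let $y$ be positive integer capacities on $G$. There is a distribution over plans, each accompanied by a capacity vector $w$, that depends only on $G,y,k$ and satisfies the following.*

*(a) For every demand function for which $y$ is $k$-resilient, each plan needs capacity at most its vector $w$.*

*(b) For every edge $e$, $\mathbb E[w_e]\le 2^{O(k^2)}L^{5k+4}\,y_e$.*

*For fixed $k$, the distribution can be computed in expected polynomial time.*

If each demand is split among the plans in proportion to their probabilities, the bound in (b) holds for the actual load under every failure set. This is an oblivious routing scheme that tolerates $k$ edge failures. Also, $f_e(w_e)\le(1+w_e/y_e)f_e(y_e)$. So even with non-uniform costs, any integral $k$-resilient design can be converted to a single plan that loses only the factor in (b). For uniform costs we do not need to be given a design.

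**Theorem 1.2** *Fix $k$. For uniform costs and integer demands of total $D$, one can find in expected polynomial time a plan for the demand pairs whose cost is $O(\log^{5k+4}(mD))$ times the minimum cost of a $k$-resilient capacity vector.*

This minimum is a lower bound for every protection or restoration scheme against $k$ edge failures. No scheme can work with $k$ fixed paths per demand, since one failure on each would cut them all. Our number of paths is therefore within one of the minimum. We do not know whether the extra path is needed, and we do not treat node failures.

With more paths, the exponent of $L$ becomes independent of $k$ and the comparison can be made separately for each failure set.

**Theorem 1.3** *Let $y$ be positive integer capacities on $G$. One can randomly choose a vector $w$ with $\mathbb E[w_e]=O(k^2L^4\log L)\,y_e$ for all $e$, and an ordered list of $O(2^kkL^2)$ paths for every pair of nodes, with the following property. Let $F$ be any failure set, and take any demands routable in $G-F$ within $y$. Sending each demand on its first listed path that avoids $F$ respects the capacities $w$.*

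This stronger guarantee requires at least $2^k$ paths, as a chain of $k$ doubled edges shows.

### 1.2 Overview of algorithmic ideas.

We start with a low-stretch spanning tree and assign random levels to the other edges. An edge of level $j$ receives capacity about $2^j$. Backup paths are assembled from the routes obtained by repairing the tree with edges of the highest possible level. As in the ring, one edge may lie on the backups of far more traffic than it can carry. The working paths must be chosen so that no failure disrupts much of this traffic at once.

The main observation concerns a node set with at most $2k$ boundary edges. However we split the set in two, one part has at most $k$ of those edges, and they may all fail. Hence the set has enough capacity across each of its internal cuts for its internal traffic, and working paths can stay inside it. We call such sets *windows*, where at level $j$ only edges of higher level count toward the boundary. Each pair selects a small window at every level. A nesting rule then picks one of these that serves for all levels.

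It remains to bound the traffic that has a given node in its window and a given edge on its backups. Here the number $2k$ is used again: the intersection of two sets, each cut off by $k$ failures, breaks up into windows. Together with the bound on important cuts, this lets us cover the traffic in question by a few cuts of small capacity.

### 1.3 Related work.

For unprotected uniform buy-at-bulk, the tree embedding method of Awerbuch and Azar [6] gives an $O(\log n)$ approximation. Gholami and Hajiaghayi [13] recently obtained a logarithmic ratio for non-uniform costs. Andrews [3] proved $\Omega(\log^{1/4-\epsilon}n)$ hardness in the uniform model, unless NP has randomized quasi-polynomial time algorithms. For fixed $k$ this carries over to our problem by replacing each edge with $k+1$ copies.

For dedicated protection by two disjoint paths, polylogarithmic ratios are known for the single-cable model [4], for uniform costs with edge-disjoint paths [14], and for non-uniform costs [11]. These results compare against the best dedicated design. The ring shows that no dedicated design can meet our benchmark.

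Brightwell, Oriolo and Shepherd [7] study resilient capacity for a single commodity. Chekuri et al. [10] give approximation algorithms for adding backup capacity against $k$ edge failures, with linear costs and with detours that depend on the failed edges. Shared backup paths have been studied extensively through integer programming and heuristics; see, for example, [16]. Applegate, Breslau and Cohen [5] optimize demand-oblivious restoration by linear programming. To our knowledge, for $k\ge2$ no polylogarithmic guarantee against unrestricted rerouting under the same $k$ failures was known with a bounded number of paths per demand.

Several of our tools are borrowed. A low-stretch tree with its fundamental cycles serves as a backbone in the work of Gupta, Krishnaswamy and Ravi [14]. Sampling edges to preserve cuts goes back to Karger [15]. Important cuts are due to Marx [17]. The passage from a cost guarantee to a congestion guarantee follows Räcke [19]. Theorem 1.3 uses cycle space sampling, as in Pritchard and Thurimella [18].

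## 2. Shared protection with $k+2$ paths.

Fix positive integer capacities $y$ and edge lengths $c\ge0$. For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$, and let $\mathsf{sep}(S)$ be the set of pairs with exactly one end in $S$.

A *traffic function* is a monotone sub-additive function $\mu$ on sets of protectable pairs, with $\mu(\varnothing)=0$. It satisfies the *cut condition* for $S$ if
$$\mu(\mathsf{sep}(S))\le y(\delta(S)\setminus F)\qquad\text{for every failure set }F.\tag{1}$$
If $y$ is $k$-resilient for $\mathsf{dem}$, then $\mu=\mathsf{dem}$ satisfies (1) for every $S$.

**Theorem 2.1** *There are a plan, an integer vector $w$ and a family $\mathcal C$ of node sets such that:*

*(a) $c\cdot w\le\alpha\,c\cdot y$, where $\alpha=2^{O(k^2)}L^{5k+4}$;*

*(b) every traffic function that satisfies (1) for all $S\in\mathcal C$ has $\mu(\mathsf{use}(e,F))\le w_e$ for every edge $e$ and failure set $F$.*

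*For fixed $k$, all three can be computed from $G,y,c$ in expected polynomial time.*

The construction has three steps.

- **Levels:** Choose a spanning tree and assign levels to the other edges.
- **Working paths:** Assign a window $W(p)$ to each pair $p$ and route $Q_p$ inside it.
- **Backup paths:** Repair the tree after each possible failure, and take $B_p$ from the union of the resulting routes.

We use two known results.

**Proposition 2.1** (Abraham and Neiman [1]) *Given a connected graph with at most $m$ edges, lengths $c\ge0$ and weights $u\ge0$, one can find in polynomial time a spanning tree $T$ with*
$$\sum_e u_e\,\mathrm{dist}_T(e)\le\sigma\sum_e u_ec_e,\qquad \sigma=O(\log m\log\log m).$$

Here $\mathrm{dist}_T(e)$ is the length of the tree path between the ends of $e$. This weighted form follows from the bound on average stretch by duplicating edges [2]. The left side also equals the sum, over $g\in T$, of $c_g$ times the weight of the fundamental cut of $g$. In our setting $\sigma=O(L\log L)$.

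**Proposition 2.2** (see [12, Theorem 8.11]) *Let $H$ be a connected graph, $v$ a node and $R$ a node set. Consider the sets $X\ni v$ that are disjoint from $R$, induce a connected subgraph, and have at most $r$ boundary edges. At most $4^r$ of them are inclusion-maximal.*

Indeed, if $R\neq\varnothing$, the boundary of a maximal set is an important $(v,R)$-cut of size at most $r$. If $R=\varnothing$, the only maximal set is the whole graph.

### 2.1 Levels.

Apply Proposition 2.1 to $G$ with weights $y$, and let $T$ be the tree. Edges outside $T$ are *chords*, and $C_e$ is the fundamental cycle of a chord $e$. For $g\in T$, let $S_g$ be one side of $T-g$.

Tree edges have level $\infty$, and each chord will have a level $\ell(e)\in\{0,\dots,J\}$. Let $H_j$ be the graph on $V$ formed by the edges of level greater than $j$, and let $\delta_j(S)=\delta(S)\cap H_j$. Thus $H_0\supseteq H_1\supseteq\dots\supseteq H_J=T$.

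**Lemma 2.1** *There is an integer $A=O(kL^2)$ for which the levels can be chosen so that:*

*(a) $y_e<2^{\ell(e)+1}$ for every chord $e$, and $\sum_{e\notin T}2^{\ell(e)}c(C_e)=O(\sigma L)\,c\cdot y$;*

*(b) whenever $0\le j\le J$ and $|\delta_j(S)|\le2k$,*
$$\sum_{e\in\delta(S):\ \ell(e)\le j}2^{\ell(e)}\le A\,2^j .$$

*Proof.* Choose the levels independently, with $\Pr[\ell(e)\ge i]=\min\{1,y_e/2^i\}$ for $0\le i\le J$. Then $\ell(e)\ge\lfloor\log_2y_e\rfloor$ always, and $\mathbb E[2^{\ell(e)}]\le Ly_e$. Since $\sum_{e\notin T}y_ec(C_e)\le(\sigma+1)\,c\cdot y$, Markov's inequality gives (a) with probability at least $3/4$.

A cut is determined by its tree edges, so at most $n^{2k}$ cuts contain at most $2k$ tree edges. For such a cut, let $N_i$ be its number of chords of level at least $i$. Let $M_i$ be the sum of $\min\{1,y_e/2^i\}$ over its chords, so that $M_i=\mathbb E[N_i]$ for $i\le J$. By Chernoff bounds there is a $\tau=O(kL)$ such that, with probability at least $3/4$,
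$$N_i\le2M_i+\tau\qquad\text{and}\qquad M_i\le2N_i+\tau$$
for all these cuts and all $i\le J$.

Suppose this holds and $|\delta_j(S)|\le2k$. If $j<J$, then $N_{j+1}\le2k$, so $M_{j+1}\le4k+\tau$. If $j=J$, then $M_{j+1}\le1$. For $i\le j$ we have $M_i\le2^{j+1-i}M_{j+1}$. Hence the sum in (b) is at most
$$\sum_{i\le j}2^iN_i\le\sum_{i\le j}\big(2^{j+2}M_{j+1}+2^i\tau\big)=O(kL^2)\,2^j .$$
For fixed $k$, both properties can be checked in polynomial time, and we resample until they hold. □

For every edge $g$, define
$$u_g=y_g+\sum_{e\notin T:\ g\in C_e}2^{\ell(e)+1}.$$
By Lemma 2.1(a), $c\cdot u=O(\sigma L)\,c\cdot y$.

We put in $\mathcal C$ all sets with at most $k$ tree edges on their boundary, and add further sets in Section 2.2. For the rest of Section 2, $\mu$ is any traffic function satisfying (1) on $\mathcal C$.

**Corollary 2.1** *(a) For $g\in T$, $\mu(\mathsf{sep}(S_g))\le y(\delta(S_g))\le u_g$.*

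*(b) If $|\delta_j(S)|\le k$, then $\mu(\mathsf{sep}(S))\le2A\,2^j$.*

*(c) If $g$ lies on a cycle of $H_j$, then $u_g\ge2^j$.*

*Proof.* The chords in $\delta(S_g)$ are exactly those with $g\in C_e$, which gives (a). For (b), apply (1) with $F=\delta_j(S)$ and use Lemma 2.1. In (c), the edge $g$ lies on $C_e$ for some chord $e$ of $H_j$. □

### 2.2 Working paths.

For $0\le j\le J$, a *$j$-window* is a nonempty set $X\subseteq V$ such that $H_j[X]$ is connected and $|\delta_j(X)|\le2k$. The next lemma says that a window can carry its own traffic.

**Lemma 2.2** *Let $Z,Z'$ partition a $j$-window $X$, and suppose (1) holds for $Z$ and $Z'$. Let $E'$ be the set of edges, and $\mathcal P'$ the set of protectable pairs, with one end in $Z$ and the other in $Z'$. Then $\mu(\mathcal P')\le(2A+1)\,u(E')$.*

*Proof.* One of the two parts, say $Z$, is incident with at most $k$ edges of $\delta_j(X)$. Let $F$ consist of these edges. Every edge of $\delta(Z)\setminus F$ lies in $E'$ or is an edge of $\delta(X)$ of level at most $j$. By (1) and Lemma 2.1,
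$$\mu(\mathcal P')\le\mu(\mathsf{sep}(Z))\le u(E')+2A\,2^j .$$
If some edge of $E'$ lies on a cycle of $H_j$, then $2^j\le u(E')$ by Corollary 2.1(c), and we are done.

Otherwise every edge of $E'\cap H_j$ is a bridge of $H_j$, and hence a tree edge. Each $p\in\mathcal P'$ is joined by a simple path in $H_j[X]$. This path contains such a bridge $g$, so $p\in\mathsf{sep}(S_g)$. Sub-additivity and Corollary 2.1(a) give $\mu(\mathcal P')\le u(E')$. □

Next we select a family of windows with little overlap. Let $R_0=\varnothing$. Obtain $R_{a+1}$ from $R_a$ by adding one centroid of each component of $T-R_a$, that is, a node whose removal leaves pieces of at most half the component's size. Then $R_L=V$.

A *marked $j$-window* consists of an index $a<L$ and a set $X$ that is inclusion-maximal among the $j$-windows disjoint from $R_a$. We usually write just $X$. By Proposition 2.2, for each $j$ every node lies in at most
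$$\Gamma=16^kL$$
marked $j$-windows.

For a protectable pair $p$ and a level $j$, let $a$ be the largest index such that some $j$-window disjoint from $R_a$ contains both ends of $p$. This index exists because $V$ is a window. Let $X_j(p)$ be a marked $j$-window of index $a$ that contains both ends of $p$.

**Lemma 2.3** *Every marked $j$-window $X$ has a set $\Lambda(X)$ of at most $4k$ nodes with the following property. If $X_j(p)=X$, then every $j$-window containing both ends of $p$ meets $\Lambda(X)$.*

*Proof.* Let $a$ be the index of $X$. Let $\Lambda(X)$ consist of $X\cap R_{a+1}$ and the ends in $X$ of the edges of $\delta_j(X)$.

At most $2k$ tree edges leave $X$, so $T[X]$ has at most $2k$ components. Each lies in one component of $T-R_a$, and so contains at most one node of $R_{a+1}$. Thus $|\Lambda(X)|\le4k$.

Suppose a $j$-window $X'$ contains both ends of $p$ and avoids $\Lambda(X)$. The connected graph $H_j[X']$ meets $X$ and contains no edge of $\delta_j(X)$. Therefore $X'\subseteq X$, and $X'$ avoids $R_{a+1}$. This contradicts the choice of $a$. □

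A pair now has one window for each level, but it can have only one working path. We resolve this by scanning the levels upward. Set $W_0(p)=X_0(p)$, and for $j=1,\dots,J$ set
$$W_j(p)=\begin{cases}X_j(p)&\text{if }X_j(p)\subseteq W_{j-1}(p),\\ W_{j-1}(p)&\text{otherwise.}\end{cases}$$
Let $W(p)=W_J(p)$. For a node $v$, let $\mathcal P_v=\{p:v\in W(p)\}$.

**Lemma 2.4** *For every node $v$ and level $j$, there are at most $\Gamma'=\Gamma+2kL\Gamma^2$ distinct marked windows $X_j(p)$ with $p\in\mathcal P_v$.*

*Proof.* We have $v\in W(p)\subseteq W_j(p)$. If $X_j(p)$ was adopted at step $j$, then it contains $v$, and there are at most $\Gamma$ possibilities.

Otherwise $W_j(p)=X_i(p)$ for some $i<j$, and $X_j(p)\not\subseteq X_i(p)$. Both windows contain the ends of $p$, and $X_j(p)$ induces a connected subgraph of $H_j\subseteq H_i$. Hence $X_j(p)$ contains both ends of some edge of $\delta_i(X_i(p))$. There are at most $L\Gamma$ choices for $i$ and the marked window $X_i(p)\ni v$. There are then at most $2k$ choices for the edge, and at most $\Gamma$ for $X_j(p)$. □

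For each marked window $X$, apply Proposition 2.1 to $G[X]$ with weights $u$, obtaining a spanning tree $T_X$. The working path $Q_p$ is the path joining the ends of $p$ in $T_{W(p)}$.

For $g\in T_X$, add the two sides of $T_X-g$ to $\mathcal C$, and let $E_{X,g}$ be the set of edges of $G$ between them. This completes the definition of $\mathcal C$. By Lemma 2.2, every edge $g$ satisfies
$$\mu(\{p:g\in Q_p\})\le w'_g:=(2A+1)\sum_{X:\ g\in T_X}u(E_{X,g}),\tag{2}$$
where the sum ranges over the marked windows of all levels. Each edge lies inside at most $L\Gamma$ of these, so
$$c\cdot w'\le(2A+1)\,\sigma L\Gamma\;c\cdot u.\tag{3}$$

### 2.3 Backup paths.

Order the edges by decreasing level, with ties broken in a fixed way. For a failure set $F$, let $T_F$ be the spanning forest of $G-F$ that Kruskal's algorithm builds in this order. For a protectable pair $p$, let $P_p(F)$ be the path joining its ends in $T_F$.

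**Proposition 2.3** *(a) $P_p(F)$ contains at most $k$ chords.*

*(b) If a subpath of $P_p(F)$ contains a chord of level at most $j$, then its two ends lie in different components of $H_j-F$.*

*(c) Let $P$ be any path joining the ends of $p$. Every edge $g$ of $P$ either is a tree edge with $p\in\mathsf{sep}(S_g)$, or lies on $C_e$ for some chord $e$ of $P$.*

*Proof.* Part (a) holds because $T_F\supseteq T\setminus F$. Part (b) holds because $T_F$ contains a spanning tree of each component of $H_j-F$. For (c), the symmetric difference of $P$ and the tree path of $p$ is the sum modulo 2 of the cycles $C_e$ over the chords of $P$. □

Let $U_p$ be the union of the paths $P_p(F)$ over all failure sets $F$. No $k$ edges disconnect the ends of $p$ in $U_p$. By Menger's theorem, $U_p$ contains $k+1$ edge-disjoint paths between them. We take any such paths as the backups of $p$.

The following lemma is what permits sharing. We prove it in Section 2.4.

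**Lemma 2.5** *There is an integer $K=2^{O(k^2)}L^{5k}$ such that, for every node $v$ and chord $e$,*
$$\mu(\{p\in\mathcal P_v:e\in U_p\})\le K\,2^{\ell(e)}.$$

*Proof of Theorem 2.1.* Fix a failure set $F$ and an edge $g$. Choose one end of each edge of $F$. Since $Q_p$ stays inside $W(p)$, every disrupted pair belongs to $\mathcal P_v$ for one of these at most $k$ nodes $v$.

If $g\in B_p$, then $g$ lies on some path $P_p(F')$. By Proposition 2.3(c), either $g\in T$ and $p\in\mathsf{sep}(S_g)$, or $g\in C_e$ for a chord $e\in U_p$. By (2), Corollary 2.1(a) and Lemma 2.5,
$$\mu(\mathsf{use}(g,F))\le w'_g+u_g+kK\sum_{e\notin T:\ g\in C_e}2^{\ell(e)}\le w'_g+(1+kK)\,u_g .$$
Define $w_g$ to be the right side. By (3) and the bound on $c\cdot u$,
$$c\cdot w=O(A\sigma L\Gamma+kK)\cdot\sigma L\cdot c\cdot y\le2^{O(k^2)}L^{5k+4}\,c\cdot y .$$
Finally, there are $n^{O(k)}$ windows at each level and $m^{O(k)}$ failure sets. For fixed $k$, all of them can be enumerated in polynomial time. □

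### 2.4 Proof of Lemma 2.5.

Fix $v$. For nodes $x,x'$, a level $j$ and an integer $r\ge0$, let $\mathcal A_r(x,x',j)$ be the set of pairs $p\in\mathcal P_v$ with the following property. There are a failure set $F$ and a naming $s,t$ of the ends of $p$ such that $P_p(F)$, read from $s$ to $t$,

- visits $x$ before $x'$,
- has a chord of level at most $j$ between $x$ and $x'$, and
- has at most $r$ chords outside the subpath from $x$ to $x'$.

If $e=xx'$ is a chord, Proposition 2.3(a) shows that the set in the lemma is contained in $\mathcal A_{k-1}(x,x',\ell(e))$. Put
$$\Theta=2^{12k}\Gamma',\qquad K_{-1}=0,\qquad K_r=\Theta\,\big(4(k+1)A+2(A+k)K_{r-1}\big).$$
Since $\Theta=2^{O(k)}L^3$ and $A=O(kL^2)$, we have $K_{k-1}=2^{O(k^2)}L^{5k}$. It therefore suffices to prove, by induction on $r$, that
$$\mu(\mathcal A_r(x,x',j))\le K_r\,2^j\qquad\text{for all }x,x',j.\tag{4}$$

Fix $x,x',j$. For each $p\in\mathcal A_r(x,x',j)$, fix a witness $F,s,t$. Let $X=X_j(p)$ and $\Lambda=\Lambda(X)$. Let $Z$ and $Z'$ be the components of $H_j-F$ that contain $x$ and $x'$. They are distinct by Proposition 2.3(b), and $\delta_j(Z),\delta_j(Z')\subseteq F$.

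Enlarge $Z$ to a set $I$ that is maximal subject to
$$H_j[I]\text{ is connected},\qquad|\delta_j(I)|\le k,\qquad I\cap(\Lambda\setminus Z)=\varnothing .$$
Enlarge $Z'$ to $I'$ in the same way, avoiding $\Lambda\setminus Z'$. Since $Z\cap Z'=\varnothing$,
$$I\cap I'\cap\Lambda=\varnothing.\tag{5}$$
Call $(X,I,I')$ the *type* of $p$.

**Claim 1.** There are at most $\Theta$ types.

By Lemma 2.4, there are at most $\Gamma'$ choices for $X$. Given $X$, there are at most $2^{4k}$ choices for $\Lambda\setminus Z$. Proposition 2.2, applied to the node $x$, then leaves at most $4^k$ choices for $I$. The same count applies to $I'$, which proves the claim.

Now fix a type and consider only the pairs of that type.

**Claim 2.** The pairs with $s\in I$ and $t\in I'$ form a set of $\mu$-value at most $4(k+1)A\,2^j$.

If $t\notin I$, then $p\in\mathsf{sep}(I)$. If $s\notin I'$, then $p\in\mathsf{sep}(I')$. Otherwise $s,t\in I\cap I'$.

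The $H_j$-boundaries of the components of $H_j[I\cap I']$ are disjoint subsets of $\delta_j(I)\cup\delta_j(I')$, which has at most $2k$ edges. So each component is a $j$-window, and it avoids $\Lambda$ by (5). By Lemma 2.3, $s$ and $t$ lie in different components. One of these two components has at most $k$ boundary edges in $H_j$. Moreover, as $H_j$ is connected, every component then has a nonempty boundary, so there are at most $2k$ components.

Thus all pairs in the claim are covered by $\mathsf{sep}(S)$ for at most $2k+2$ sets $S$ with $|\delta_j(S)|\le k$. These sets depend only on the type. Corollary 2.1(b) proves the claim.

**Claim 3.** The pairs with $s\notin I$ form a set of $\mu$-value at most $(A+k)K_{r-1}2^j$. The same holds for the pairs with $t\notin I'$.

By symmetry, we treat only $s\notin I$. On its way from $s$ to $x$, the path $P_p(F)$ enters $I$ through some edge $g\in\delta(I)$. Let $z$ be the end of $g$ outside $I$.

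*Case 1: $\ell(g)\le j$.* The chord $g$ lies between $z$ and $x'$. It was one of the at most $r$ chords outside the subpath from $x$ to $x'$. Hence $p\in\mathcal A_{r-1}(z,x',\ell(g))$.

*Case 2: $g\in\delta_j(I)$.* The subpath from $z$ to $x$ avoids $F$, yet $z\notin Z$. So it contains a chord of level at most $j$, which again was one of the at most $r$ outer chords. Hence $p\in\mathcal A_{r-1}(z,x',j)$.

For $r=0$ neither case can occur. For $r>0$ we sum over $g$, which determines $z$. By the induction hypothesis and Lemma 2.1(b), the $\mu$-value is at most
$$K_{r-1}\Big(\sum_{g\in\delta(I):\ \ell(g)\le j}2^{\ell(g)}+k\,2^j\Big)\le(A+k)K_{r-1}2^j .$$

Claims 2 and 3 cover all pairs of the type. Summing over the types gives (4). □

## 3. From linear costs to oblivious routing and buy-at-bulk.

### 3.1 Oblivious protection.

*Proof of Theorem 1.1.* Whatever the lengths $c$, the plan and vector $w$ from Theorem 2.1 satisfy part (a) of Theorem 1.1. It remains to mix these outputs. Consider the following system in the variables $c$:
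$$c\ge0,\qquad c\cdot y=1,\qquad c\cdot w\ge2\alpha\quad\text{for every possible output }w .$$
For any $c$ that satisfies the first two constraints, Theorem 2.1 produces a violated constraint of the third kind, of polynomial bit length. As in Carr and Vempala [9], the ellipsoid method therefore finds polynomially many outputs $w^1,\dots,w^N$ whose constraints already make the system infeasible. By the minimax theorem, some convex combination of these vectors is at most $2\alpha y$ in every coordinate. A linear program finds it, and its coefficients are the required probabilities. □

### 3.2 Uniform buy-at-bulk costs.

We assume that $f$ can be evaluated at integers in polynomial time. If $f(1)=0$, every plan is free. Otherwise scale so that $f(1)=1$, which gives $f(D)\le D$. Consider the relaxation
$$\begin{aligned}
\mathsf{LP}:\quad\min\ \ &\textstyle\sum_e c_ex_e\\
\text{s.t.}\ \ &x(\delta(S)\setminus F)\ge f(\mathsf{dem}(\mathsf{sep}(S)))&&\forall\, S\subseteq V,\ |F|\le k,\\
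&0\le x_e\le D&&\forall\, e\in E .
\end{aligned}$$
If $b$ is $k$-resilient, then $x_e=\min\{f(b_e),D\}$ is feasible, by monotonicity and sub-additivity. So the value of $\mathsf{LP}$ is a lower bound on the cost of $b$. We use the round-or-cut method [8], which avoids solving $\mathsf{LP}$ exactly.

*Proof of Theorem 1.2.* Given $x\in[0,D]^E$, set $y_e=\lfloor2mx_e\rfloor$ and delete the edges with $y_e=0$. Then $y(E)\le2m^2D$, so $L=O(\log(mD))$. Define the traffic function $\mu(\mathcal P)=m\,f(\mathsf{dem}(\mathcal P))$.

Suppose $x$ satisfies the constraint for $(S,F)$, with right side $\phi$. Either $\phi=0$, or $\phi\ge1$ and
$$y(\delta(S)\setminus F)\ge2m\phi-m\ge m\phi .$$
In both cases (1) holds for $(S,F)$. Hence every violation of (1) identifies a constraint of $\mathsf{LP}$ that $x$ violates.

If some demand pair is separated by at most $k$ remaining edges, we have such a violation. Otherwise, apply Theorem 2.1 to each component that contains a demand, and test (1) on the resulting families $\mathcal C$. If the test fails, we again have a violated constraint. If it passes, the plan needs capacities $b$ with $f(b_e)\le w_e/m$. Its cost is then at most $\alpha\,c\cdot y/m\le2\alpha\,c\cdot x$.

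Run the ellipsoid method with this procedure on $\mathsf{LP}$, with the added constraint $c\cdot x\le\beta$. It either returns a plan of cost at most $2\alpha\beta$ or proves that the value of $\mathsf{LP}$ exceeds $\beta$. That value has polynomial bit length. Trying $\beta=0$ and polynomially many powers of two therefore yields a plan of cost at most $4\alpha$ times the value of $\mathsf{LP}$. □

### 3.3 Longer lists.

*Proof of Theorem 1.3.* Fix lengths $c$, and use the tree, the levels and the vector $u$ of Section 2.1. Put $H_{-1}=G$. The list of a pair $st$ has one block of paths for each $j=J,J-1,\dots,-1$, in this order.

To generate a path of block $j$, select each chord of $H_j$ independently with probability $1/2$. Add the fundamental cycles of the selected chords, modulo 2, to the tree path from $s$ to $t$. The result is uniform over the affine space of edge sets of $H_j$ whose odd-degree nodes are exactly $s$ and $t$. It contains an $s$–$t$ path, which we put on the list.

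If $s$ and $t$ are connected in $H_j-F$, then some member of this affine space avoids $F$. Avoiding $F$ imposes at most $k$ linear equations, so a uniform member avoids it with probability at least $2^{-k}$. By a union bound over pairs, levels and failure sets, there are blocks of $O(2^kkL)$ paths with the following property: block $j$ has a path avoiding $F$ whenever the pair is connected in $H_j-F$. Fix such blocks.

Now fix $F$ and demands routable in $G-F$ within $y$. Suppose the first intact path of a demand contains a chord $e$. This path belongs to a block $j<\ell(e)$, so the earlier block $\ell(e)$ had no intact path. The demand is therefore separated by one of the at most $k+1$ components $Z$ of $H_{\ell(e)}-F$. For each such component, routability and Lemma 2.1 give
$$\mathsf{dem}(\mathsf{sep}(Z))\le y(\delta(Z)\setminus F)\le A\,2^{\ell(e)+1}.$$
Routability also gives $\mathsf{dem}(\mathsf{sep}(S_g))\le u_g$ for $g\in T$. By Proposition 2.3(c), which holds for any pair of nodes, the load on every edge $g$ is at most $w_g=(1+(k+1)A)\,u_g$. Thus $c\cdot w=O(k^2\sigma L^3)\,c\cdot y$. The minimax argument of Section 3.1 completes the proof. □

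## 4. Conclusions.

For any fixed number $k$ of edge failures in an undirected network, $k+2$ preplanned paths per demand come within a polylogarithmic factor of unrestricted rerouting. Given the capacities, the paths can even be chosen before the traffic is known.

Several questions remain. The first is whether the working path can be made one of the $k+1$ disjoint paths. Lemma 2.5 holds for any backups inside $U_p$, but our argument does not ensure that one of them stays inside $W(p)$. The second is whether $k+2$ paths allow an overhead polynomial in both $k$ and $L$, as the longer lists of Theorem 1.3 do. Finally, multiple node failures seem to need further ideas, because a single failed node can break the spanning tree into many pieces.
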